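\documentclass[a4paper,12pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{\textbf{A Least-Squares Proof of Zero Duality Gap for SOS-Convex Minimax Programs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Jeyakumar and Vicente-P\'erez proved that a feasible minimax program with SOS-convex polynomial data has the same value as its semidefinite dual, with no constraint qualification. We give a short, self-contained proof of this theorem. For a minimal inconsistent system of convex polynomial inequalities, the sum of the squared violations has a minimizer. The violations at that point are the dual multipliers, and Taylor's formula at the same point gives the sum of squares. The proof uses no separation theorem, no Frank--Wolfe type theorem and no Lagrangian or conic duality. Attainment of the primal value, on which the original proof rests, comes out as a by-product.
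\end{abstract}


\section{Introduction}
\label{SEC1}

This paper concerns the minimax program
\begin{equation*}
\begin{array}{ccl}
(P) & \inf\limits_{x\in\mathbb{R}^n} & \max\limits_{j\in \mathbb{N}_r}\,p_j(x)\\
    & \text{s.t.} & g_i(x) \leq 0, \ i\in \mathbb{N}_m,
\end{array}
\end{equation*}
whose data $p_j$ and $g_i$ are real polynomials. Here $\mathbb{N}_r:=\{1,\ldots,r\}$.

Jeyakumar and Vicente-P\'erez \cite{JV} attached to $(P)$ a dual $(D)$, recalled in Section \ref{SEC3}, which is a single semidefinite program. Their main result \cite[Theorem 3.2]{JV} is that $\inf(P)=\sup(D)$ as soon as the data are SOS-convex and $(P)$ is feasible. The feasible set may be unbounded, and the Slater condition may fail.

Their proof starts from the theorem of Belousov and Klatte \cite{BK} that a convex polynomial program with finite value has a minimizer. They apply it to an auxiliary projection problem, to show that the set of right-hand sides for which a system of convex polynomial inequalities is solvable is closed. Strict separation then gives multipliers. A second application of \cite{BK} gives a minimizer of the resulting Lagrangian, and a lemma of Helton and Nie \cite{HN} turns the Lagrangian into a sum of squares.

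Other known results can replace parts of this chain. The multipliers can be obtained from Rockafellar's zero gap theorem for faithfully convex programs \cite{Ro71} (see also \cite{Aus,Tseng}), but the main difficulty then lies in that theorem. The passage from a non-negative Lagrangian to a sum of squares can be made with Lasserre's Jensen inequality \cite{Las}, closedness of the cone of sums of squares and another separation, as in \cite[Lemma 3.1]{GGL}. On each of these routes, finding the multipliers and finding the sum of squares require separate existence arguments. Our contribution is to do both with one unconstrained minimization.
\smallskip

I. We show that an inconsistent system of convex polynomial inequalities has a non-negative combination with a \emph{positive critical value}. After discarding superfluous inequalities, we read off both the combination and its critical point from a least-squares solution. Besides elementary calculus, this needs only the Bolzano--Weierstrass theorem, the tangent inequality for convex functions, and the fact that a polynomial bounded on a half-line is constant.
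\smallskip

II. We deduce the zero duality gap theorem at full strength. The closed image set, the separation and both appeals to \cite{BK} disappear, and the same few lines prove the attainment theorem. The representation of non-negativity and the strong duality theorem under the Slater condition, both from \cite{JV}, follow.
\smallskip

The theorems on $(P)$ are not new, and each device used here has a history. Least-squares residuals serve as multipliers in proofs of linear theorems of the alternative \cite{Dax,CHP}. Squared violations also underlie Morrison's method \cite{Mor} and McShane's proof of the multiplier rule \cite{McS}. Minimal inconsistent systems are classical in the linear case \cite{Fan}, and inconsistent convex analytic systems are studied in \cite{Ob}. Following a recession direction and factoring out the directions of constancy is the usual technique for Frank--Wolfe type theorems \cite{LZ,BK}; Step 1 in the proof of Theorem \ref{cert} is a short form of it. What we have not found in the literature is the proof obtained by combining these devices.

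Section \ref{SEC2} constructs the certificate of inconsistency, and Section \ref{SEC3} derives the duality results. The complete proof of the main theorem consists of Lemmas \ref{taylor} and \ref{tangent} and Theorems \ref{cert} and \ref{main}. None of the cited results is assumed.


\section{Least-Squares Certificates of Inconsistency}
\label{SEC2}

We write $\Sigma^2_d$ for the set of polynomials of degree at most $d$ that are sums of squares of real polynomials, and $t_+:=\max\{t,0\}$ for $t\in\mathbb{R}$. Norms are Euclidean.

\begin{definition}[{\cite{HN}}]
A polynomial $f$ on $\mathbb{R}^n$ is \emph{SOS-convex} if $\nabla^2 f(x)=H(x)H(x)^T$ for some matrix $H$, not necessarily square, with real polynomial entries.
\end{definition}

Such a polynomial is convex, and adding a constant preserves SOS-convexity. So does forming a combination $\sum_i y_if_i$ with all $y_i\geq 0$: place the matrices $\sqrt{y_i}\,H_i$ side by side.

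We begin with two known facts and their proofs. The first, together with the idea of proving it by Taylor's formula, is due to Helton and Nie \cite[Lemma 8]{HN}. The second is a standard property of recession directions (cf.\ \cite[Section 8]{Ro70}).

\begin{lemma}
\label{taylor}
Let $f$ be an SOS-convex polynomial of degree at most $d$, and let $\nabla f(u)=0$. Then $f-f(u)\in\Sigma^2_d$.
\end{lemma}

\begin{proof}
Let $\nabla^2f=HH^T$ and put $h(t,x):=H(u+t(x-u))^T(x-u)$. Expand this vector of polynomials as a finite sum $\sum_l e_l(t)h_l(x)$, where $e_0,e_1,\ldots$ are the orthonormal polynomials for the weight $1-t$ on $[0,1]$ and each $h_l$ is a vector of polynomials in $x$. By Taylor's formula,
\[
f(x)-f(u)=\int_0^1(1-t)\,\|h(t,x)\|^2\,dt=\sum_l\|h_l(x)\|^2. \qedhere
\]
\end{proof}

\begin{lemma}
\label{tangent}
Let a convex polynomial $f$ be bounded above on a sequence $\{x^k\}$ with $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to v$. Then $\nabla f(x)^Tv\leq 0$ for all $x\in\mathbb{R}^n$.
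\end{lemma}

\begin{proof}
Divide $\nabla f(x)^T(x^k-x)\leq f(x^k)-f(x)$ by $\|x^k\|$ and let $k\to\infty$.
\end{proof}

\begin{theorem}[Least-squares certificate]
\label{cert}
Let $f_1,\ldots,f_s$ be convex polynomials on $\mathbb{R}^n$ such that the system $f_i(x)\leq 0$, $i\in\mathbb{N}_s$, has no solution. Then there are $y\in\mathbb{R}^s_+$ and $u\in\mathbb{R}^n$ such that $L:=\sum_{i=1}^s y_if_i$ satisfies
\[
\nabla L(u)=0\qquad\text{and}\qquad L(u)>0.
\]
\end{theorem}

\begin{proof}
By discarding inequalities and giving them the multiplier $0$, we may assume that every proper subsystem has a solution. (Every point solves the empty system.) Define
\[
\Phi(x):=\sum_{i=1}^s \big(f_i(x)_+\big)^2,
\]
which is positive at every $x$.
\smallskip

\emph{Step 1: $\Phi$ has a minimizer.} Let $W$ be the subspace of all $w$ such that $\nabla f_i(x)^Tw=0$ for all $i$ and $x$. Translation by a vector of $W$ changes no $f_i$, so $\Phi$ has a minimizing sequence $\{x^k\}$ in $W^\perp$. It suffices to show that this sequence is bounded.

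If it is not, then along a subsequence $\|x^k\|\to\infty$ and $x^k/\|x^k\|$ tends to a unit vector $v\in W^\perp$. Since $f_i\leq\sqrt{\Phi}$, Lemma \ref{tangent} gives
\begin{equation}
\label{down}
\nabla f_i(x)^Tv\leq 0\qquad\text{for all } i\in\mathbb{N}_s,\ x\in\mathbb{R}^n.
\end{equation}
Fix $i$, and let $z$ satisfy all the inequalities other than the $i$th. By \eqref{down}, so does $z+tv$ for $t\geq0$. This point must therefore violate the $i$th inequality, and so
\[
0<f_i(z+tv)\leq f_i(z)\qquad\text{for all } t\geq 0.
\]
Hence the polynomial $t\mapsto f_i(z+tv)$ is constant on $\mathbb{R}$. Lemma \ref{tangent}, applied to $f_i$ and the sequence $\{z-kv\}$, now gives $\nabla f_i(x)^Tv\geq0$ for all $x$. As $i$ was arbitrary, equality holds throughout \eqref{down}. Thus $v\in W\cap W^\perp=\{0\}$, a contradiction.
\smallskip

\emph{Step 2: the violations are the multipliers.} Let $u$ minimize $\Phi$, and set $y_i:=f_i(u)_+$. The function $(t_+)^2$ is differentiable with derivative $2t_+$, and $t_+t=(t_+)^2$. Therefore
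\[
\nabla L(u)=\tfrac12\nabla\Phi(u)=0\qquad\text{and}\qquad L(u)=\Phi(u)>0. \qedhere
\]
\end{proof}


\section{Duality for SOS-Convex Minimax Programs}
\label{SEC3}

Let $\mathcal F$ be the feasible set of $(P)$, let $\Delta:=\{\delta\in\mathbb{R}^r_+:\sum_{j=1}^r\delta_j=1\}$, and let $d$ be the least even upper bound for the degrees of all $p_j$ and $g_i$. The dual introduced in \cite{JV} is
\begin{equation*}
\begin{array}{ccl}
(D) & \sup & \mu \\
    & \text{s.t.} & \sum\limits_{j=1}^{r}\delta_j p_j + \sum\limits_{i=1}^{m}\lambda_i g_i -\mu \in \Sigma^2_d, \\
    & & \delta\in\Delta,\ \lambda\in\mathbb{R}^m_+,\ \mu\in\mathbb{R},
\end{array}
\end{equation*}
with the convention $\sup\emptyset=-\infty$. Writing the sum of squares by means of a Gram matrix makes $(D)$ a semidefinite program \cite[Appendix]{JV}.

The first assertion of the next theorem is \cite[Theorem 3.2]{JV}.

\begin{theorem}[Zero duality gap]
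\label{main}
Suppose that all $p_j$ and $g_i$ are SOS-convex polynomials and that $\mathcal F\neq\emptyset$. Then
\[
\inf(P)=\sup(D).
\]
If this value is finite, then $(P)$ has a minimizer.
\end{theorem}

\begin{proof}
If $x\in\mathcal F$ and $(\delta,\lambda,\mu)$ is feasible for $(D)$, then
\begin{equation}
\label{weak}
\mu\leq\sum_{j=1}^r\delta_jp_j(x)+\sum_{i=1}^m\lambda_ig_i(x)\leq\max_{j\in\mathbb{N}_r}p_j(x).
\end{equation}
So $\sup(D)\leq\inf(P)$, which settles the case $\inf(P)=-\infty$.

Otherwise, let $\alpha$ be any real number such that
\begin{equation}
\label{level}
\max_{j\in\mathbb{N}_r}p_j(x)>\alpha\qquad\text{for all } x\in\mathcal F.
\end{equation}
The inequalities $p_j-\alpha\leq0$, $j\in\mathbb{N}_r$, and $g_i\leq0$, $i\in\mathbb{N}_m$, have no common solution. Theorem \ref{cert} gives $\delta\in\mathbb{R}^r_+$, $\lambda\in\mathbb{R}^m_+$ and $u\in\mathbb{R}^n$ such that the SOS-convex polynomial
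\[
L:=\sum_{j=1}^r\delta_j(p_j-\alpha)+\sum_{i=1}^m\lambda_ig_i
\]
has $\nabla L(u)=0$ and $L(u)>0$. By Lemma \ref{taylor}, $L-L(u)\in\Sigma^2_d$. In particular $L>0$ everywhere. This forces $\delta\neq0$, since otherwise $L\leq0$ on the nonempty set $\mathcal F$. Dividing $\delta$, $\lambda$ and $L$ by $\sum_j\delta_j$, we may assume that $\delta\in\Delta$. Then $(\delta,\lambda,\alpha+L(u))$ is feasible for $(D)$, and so
\[
\sup(D)>\alpha.
\]
Every $\alpha<\inf(P)$ satisfies \eqref{level}, whence $\sup(D)\geq\inf(P)$. If $(P)$ had no minimizer, then $\alpha=\inf(P)$ would also satisfy \eqref{level}, giving $\sup(D)>\inf(P)$, contrary to \eqref{weak}.
\end{proof}

\begin{remark}[Convex polynomial data]
SOS-convexity, as opposed to convexity, entered only through Lemma \ref{taylor}. If the data are merely convex polynomials, $\nabla L(u)=0$ still gives $L-L(u)\geq0$. The same proof then applies with $\Sigma^2_d$ replaced by the cone of non-negative polynomials. It yields the Lagrangian zero gap result \cite[Lemma 3.1]{JV} and, for $r=1$, the attainment theorem \cite[Theorem 3]{BK}.
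\end{remark}

The following example traces the construction in a case where the Slater condition fails.

\begin{example}
Take the problem $\inf\{x: x^2\leq0\}$, whose value is $0$. Write a given level $\alpha<0$ as $\alpha=-\tau-2\tau^3$ with $\tau>0$. The function $\Phi(x)=((x-\alpha)_+)^2+x^4$ is minimized at $u=-\tau$, where the two violations are $2\tau^3$ and $\tau^2$. After normalization, $\delta=1$, $\lambda=1/(2\tau)$ and $\mu=\alpha+L(u)=-\tau/2$. The certificate is
\[
x+\frac{x^2}{2\tau}+\frac{\tau}{2}=\frac{(x+\tau)^2}{2\tau}.
\]
Letting $\tau\to0$ gives $\sup(D)=0$. The supremum is not attained, because $x+\lambda x^2$ takes negative values for every $\lambda$.
\end{example}

We finish by recovering \cite[Theorems 2.5 and 3.3]{JV}.

\begin{corollary}[Representation of non-negativity]
Under the hypotheses of Theorem \ref{main}, $\max_{j\in\mathbb{N}_r}p_j\geq0$ on $\mathcal F$ if and only if, for every $\varepsilon>0$, there are $\delta\in\Delta$ and $\lambda\in\mathbb{R}^m_+$ with
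\[
\sum_{j=1}^r\delta_jp_j+\sum_{i=1}^m\lambda_ig_i+\varepsilon\in\Sigma^2_d.
\]
\end{corollary}

\begin{proof}
The first condition says that $\inf(P)\geq0$. Since lowering $\mu$ preserves feasibility in $(D)$, the second says that $\sup(D)\geq0$.
\end{proof}

\begin{theorem}[Strong duality]
In addition to the hypotheses of Theorem \ref{main}, suppose that $\mu^*:=\inf(P)$ is finite and that some $\bar x$ satisfies $g_i(\bar x)<0$ for all $i\in\mathbb{N}_m$. Then
\[
\min(P)=\max(D).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{main}, $(P)$ has a minimizer and $(D)$ has feasible points $(\delta^k,\lambda^k,\mu_k)$ with $\mu_k\to\mu^*$. The first inequality in \eqref{weak}, at $\bar x$, gives
\[
\sum_{i=1}^m\lambda^k_i\,|g_i(\bar x)|\leq\max_{j\in\mathbb{N}_r}p_j(\bar x)-\mu_k .
\]
So a subsequence of $(\delta^k,\lambda^k)$ converges to some $(\delta,\lambda)\in\Delta\times\mathbb{R}^m_+$. The SOS-convex polynomial $L:=\sum_j\delta_jp_j+\sum_i\lambda_ig_i-\mu^*$ is non-negative, being a pointwise limit of sums of squares. It has a minimizer $u$, by Theorem \ref{main} applied to the objective $L$ and the trivial constraint $-1\leq0$. Lemma \ref{taylor} and $L(u)\geq0$ give $L\in\Sigma^2_d$. Hence $(\delta,\lambda,\mu^*)$ is feasible for $(D)$, and it is optimal by \eqref{weak}.
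\end{proof}


\end{document}
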